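# Delayed Riccati Equations of Backward Stochastic Linear Quadratic Control: Uniqueness and Staircase Limits

Claude

*Autonomous unpublished manuscript*

**Abstract:** The delayed Riccati equation of Meng and Shi needs, besides a terminal value, a history before the initial time, which they take to be the identity matrix. We ask what this history does to the solution, and answer the question for constant coefficients. With a positive definite history there is at most one positive semidefinite solution, for every delay and horizon. Suppose also that the state weight is positive definite and the terminal value is zero. Then, as the horizon grows, the solution in rescaled time converges outside a finite set to a step function whose values solve the algebraic Riccati equation. We determine all the steps and their positions. For controllable systems or small delays the limit is the classical constant one, but in general $n-1$ jumps can occur in dimension $n$, at arbitrarily prescribed positions. For zero history, under the same assumptions on the weight and the terminal value, we give an exact criterion for uniqueness on long horizons.

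## 1 Introduction

Linear quadratic (LQ, for short) control of backward stochastic differential equations (BSDEs, for short) was solved by Lim and Zhou [9] through a Riccati equation. Under suitable stabilizability hypotheses, such equations approach one solution of an algebraic Riccati equation on long horizons. This underlies the turnpike theorems of Sun, Wang and Yong [12] for forward systems and of Chen and Luo [4] for backward systems.

BSDEs with delayed generators go back to Delong and Imkeller [5]. In their study of LQ control of these equations, Meng and Shi [10] introduced a delayed Riccati equation. For constant coefficients it reads
$$
\begin{cases}
-\dot\Sigma(t)=A\Sigma+\Sigma A^\top-\Sigma Q\Sigma+BF(\Sigma(t))B^\top+DF(\Sigma(t-\delta))D^\top+H,& t\in[s,T],\\
\Sigma(T)=M,\qquad \Sigma(t)=\Psi,& t\in[s-\delta,s),
\end{cases}\tag{1.1}
$$
where $F(X)=X(I+RX)^{-1}$. Our $D,Q,R,H$ are their $\bar B$, $2(Q+\bar Q)$, $2(R+\bar R)$ and $C\mathcal N^{-1}C^\top+\bar C\mathcal N^{-1}\bar C^\top$. Their equation (3.1) has $M=0$ and $\Psi=I$. Allowing time-dependent coefficients, they prove uniqueness for sufficiently small $\delta$. When $D\ne0$, they prove existence for $R=0$ and $B=I$, under a positivity hypothesis on an infinite sequence of auxiliary equations.

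The value $\Psi=I$ comes from neither the state equation nor the cost. This raises a question: *what does the history do, and how far into a long horizon does its influence reach?* One might expect a boundary layer near $s$, followed by the usual plateau. We show that the influence can instead end at a definite fraction of the horizon, and that different directions can have different fractions. For constant coefficients we obtain three results.

- Firstly, a positive definite history forces uniqueness, with no restriction on the delay or the horizon. Existence holds under an explicit condition with the optimal constant $1/e$, and in particular for every delay when $Q+R>0$. See Theorem 3.1.
- Secondly, for $Q>0$, $M=0$ and $\Psi>0$, we compute the long-horizon limit. It is a staircase of solutions of the algebraic Riccati equation. That equation does not contain $\delta$, yet $\delta$ decides which of its solutions appear, and where. See Theorem 3.2, which is the main result, and Example 3.1.
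- Thirdly, for $Q>0$, $M=0$ and $\Psi=0$, we characterize uniqueness on long horizons. It can fail. See Theorem 3.3.

Chen, Lou and Wang [3] recently studied another delayed Riccati equation, whose generator contains the initial value of the unknown. Its solutions need not be unique, but under their hypotheses the initial values converge to the classical stabilizing solution.

The closest precedents for our staircase come from front propagation. Weinberger, Lewis and Li [13] and Biggins [2] showed that coupled components of a reducible system can spread faster than either does alone. Avery, Dedina, Smith and Scheel [1] studied such resonances in model problems on long intervals, and found a gradual transition governed by the interaction of a front with the boundary. A single jump of our staircase is an instance of this known mechanism. Our contribution is the complete limit for the matrix equation (1.1) in every dimension, including the critical cases. Here there are no preferred components, and the lattice of invariant subspaces, which may be infinite, takes their place.

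Section 2 fixes notation and collects elementary facts. Section 3 states the results. Section 4 treats solvability and comparison, and Section 5 contains the long-horizon analysis.

## 2 Preliminaries

We write $\mathbf S^n$ for the symmetric matrices and $\mathbf S^n_+$ for the positive semidefinite ones, with $\langle X,Y\rangle=\operatorname{tr}(XY)$ and operator norm $|\cdot|$. For a subspace $N$, let $\Pi_N$ be the orthogonal projection onto $N$, and put $X_N=\Pi_NX\Pi_N$. The space $\mathbf S(N)$ of symmetric matrices with range in $N$ is identified with the symmetric operators on $N$. Inclusions need not be strict. We abbreviate $W^\delta(x)=W(x+\delta)$.

The first of the following assumptions is always in force.

**(A1)** $A,B,D\in\mathbf R^{n\times n}$ and $Q,R,H,M,\Psi\in\mathbf S^n_+$ are constant, and $\delta>0$.

**(A2)** $Q\ge qI$ for some $q>0$, and $M=0$.

Put $L=T-s$, $P(x)=\Sigma(T-x)$ and
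$$
\mathcal G_0(X)=AX+XA^\top-XQX+BF(X)B^\top,\qquad \mathcal G(X,Y)=\mathcal G_0(X)+DF(Y)D^\top+H .
$$
Then (1.1) becomes
$$
P'=\mathcal G(P,P^\delta)\ \text{ on }[0,L],\qquad P(0)=M,\qquad P=\Psi\ \text{ on }(L,L+\delta].\tag{2.1}
$$
A *solution* is always $\mathbf S^n_+$-valued and absolutely continuous on $[0,L]$. It is then piecewise $C^1$, and the equation holds for the left derivative at every point of $(0,L]$.

Completing the square gives, for $X\ge0$,
$$
F(X)=\min_G\big[(I-GR^{1/2})X(I-GR^{1/2})^\top+GG^\top\big],
$$
with the minimum attained at $G=F(X)R^{1/2}$. Hence $F$ is monotone and concave. Also $\operatorname{Im}F(X)=\operatorname{Im}X$ and $X-XRX\le F(X)\le X$.

The *linearization at* $(X,Y)$ has the coefficients
$$
\begin{gathered}
\hat A=A-XQ,\qquad \hat B=B-BF(X)R,\qquad \hat D=D-DF(Y)R,\\
\hat H=H+XQX+BF(X)RF(X)B^\top+DF(Y)RF(Y)D^\top .
\end{gathered}
$$
For $X,Y,X_1,Y_1\ge0$, the formula for $F$ yields
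$$
\mathcal G(X_1,Y_1)\le \hat AX_1+X_1\hat A^\top+\hat BX_1\hat B^\top+\hat DY_1\hat D^\top+\hat H,\tag{2.2}
$$
with equality when $(X_1,Y_1)=(X,Y)$. We use freely that the forward evolution of $X'=A(x)X+XA(x)^\top+\sum_jB_j(x)XB_j(x)^\top$ preserves $\mathbf S^n_+$.

A subspace is called *invariant* if it is invariant under $A$, $B$ and $D$. We write $[N]$ for the smallest subspace that contains $N$ and is mapped into itself by $A$ and $B$. The smallest invariant subspace containing $\operatorname{Im}H$ is denoted by $V_c$, and the system is called *controllable* if $V_c=\mathbf R^n$. The increasing sequence
$$
V_0=\{0\},\qquad V_{k+1}=[\operatorname{Im}H+DV_k]\tag{2.3}
$$
satisfies $V_n=V_c$.

**Lemma 2.1.** *Let $X,Y\ge0$ and $AX+XA^\top+Y\le\mu X$, where $A$ is any square matrix and $\mu\in\mathbf R$. Then $\operatorname{Im}X$ contains $\operatorname{Im}Y$ and is mapped into itself by $A$.*

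*Proof.* Let $E=\mu X-AX-XA^\top-Y\ge0$. If $Xv=0$, then $\langle Ev,v\rangle=-\langle Yv,v\rangle$. Hence $Ev=Yv=0$, and so $XA^\top v=0$. ∎

The next lemma is classical; compare Wonham [14].

**Lemma 2.2.** *Let $Y(\cdot)\ge0$ be bounded and measurable, and let $X(0)\ge0$. Then $X'=\mathcal G_0(X)+Y$ has a unique global solution $X\ge0$. Moreover:*

(i) *$X\le\bar X$ whenever $\bar X\ge0$, $\bar X'\ge\mathcal G_0(\bar X)+Y$ and $\bar X(0)\ge X(0)$;*

(ii) *if $X(0)$ and $Y(\cdot)$ lie in $\mathbf S([N])$, so does $X(\cdot)$;*

(iii) *if $Y$ is constant and $X(0)=0$, then $X$ is nondecreasing and $\operatorname{Im}X(x)=[\operatorname{Im}Y]$ for $x>0$.*

*Proof.* The equality case of (2.2) is an algebraic identity, valid also near $\mathbf S^n_+$. It shows that the local solution solves a linear equation with a nonnegative source, so $X\ge0$. The bound $\mathcal G_0(X)\le AX+XA^\top+BXB^\top$ prevents blow-up. Linearizing at $\bar X$ gives (i). Since $\mathcal G_0$ preserves $\mathbf S([N])$, we have (ii).

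In (iii), $X'$ solves the homogeneous linearized equation with $X'(0)=Y$, so $X'\ge0$. If $X(x)v=0$ with $x>0$, then $Xv=0$ on $[0,x]$, and so $X'(x)v=0$. Thus $X'+XQX\le\mu X$ at $x$ for some $\mu$. Lemma 2.1 and (ii) now give the range. ∎

Let $V\subsetneq V'$ be invariant, with no invariant subspace strictly between them. We call $S=V'\ominus V$ a *factor*, and say that it lies *above* $V_c$ if $V\supset V_c$. The matrices $A_S,B_S,D_S$ represent the maps induced on $V'/V$. For any subspace $N$, define
$$
\mathcal L^N_\theta X=A_NX+XA_N^\top+B_NXB_N^\top+e^{\theta\delta}D_NXD_N^\top,\qquad X\in\mathbf S(N).
$$
For a factor $S$, let $\kappa_S(\theta)$ be the largest real part of an eigenvalue of $\mathcal L^S_\theta$. It depends only on the similarity class of the triple $(A_S,B_S,D_S)$. By the Jordan–Hölder theorem, at most $n$ different functions $\kappa_S$ occur.

**Lemma 2.3.** *There is $\Xi_\theta\in\mathbf S(S)$, positive definite on $S$, with $\mathcal L^S_\theta\Xi_\theta=\kappa_S(\theta)\Xi_\theta$. The same holds for the adjoint operator. The function $\kappa_S$ is convex and nondecreasing, and the roots of $\kappa_S(\theta)=\theta$ are isolated.*

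*Proof.* If a finite-dimensional semigroup preserves a proper cone, the spectral abscissa of its generator is an eigenvalue with an eigenvector in the cone [11]. By Lemma 2.1, the range of this eigenvector is invariant under $A_S,B_S,D_S$, and so equals $S$. The adjoint is treated in the same way.

For convexity we use Kingman's argument [7]. By the Dyson expansion, $\operatorname{tr}(e^{u\mathcal L^S_\theta}\Pi_S)$ is a power series in $e^{\theta\delta}$ with nonnegative coefficients. It is therefore log-convex and nondecreasing in $\theta$. By positivity, $\kappa_S(\theta)=\lim_{u\to\infty}u^{-1}\ln\operatorname{tr}(e^{u\mathcal L^S_\theta}\Pi_S)$.

Finally, the roots are zeros of the entire function $\det(\theta-\mathcal L^S_\theta)$, which does not vanish for large negative $\theta$. ∎

## 3 Solvability and the Long-Horizon Limit

Let $\alpha$ be the largest eigenvalue of $A+A^\top+BB^\top$, and let $\beta=|D\,\Pi_{\ker Q\cap\ker R}|^2$.

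**Theorem 3.1.** *Let (A1) hold.*

(i) *If $\Psi>0$, then (2.1) has at most one solution, for every $\delta$ and $L$.*

(ii) *If $\beta\delta e^{\alpha\delta}<1/e$, then (2.1) has a solution for all $L$, $M$ and $\Psi$. This covers every $\delta$ when $Q+R>0$.*

(iii) *If $n=1$, $Q=R=0$, $\Psi>0$ and $\beta\delta e^{\alpha\delta}>1/e$, then (2.1) has no solution for large $L$.*

To describe the limit, we attach to each factor $S$ the closed interval
$$
\mathcal I_S=\{\theta\ge0:\kappa_S(\theta)\le\theta\},\qquad \theta_S^-=\inf\mathcal I_S,\qquad \theta_S^+=\sup\mathcal I_S .
$$
If $\mathcal I_S$ is empty, we set $\theta^-_S=\infty$ and $\theta^+_S=0$.

Let $U\neq\mathbf R^n$ be an invariant subspace containing $V_c$, and let $\tilde U$ be the intersection of all strictly larger invariant subspaces. We call $U$ *prime* if $\tilde U\ne U$. In that case $S=\tilde U\ominus U$ is a factor, and we put $\theta^\pm(U)=\theta^\pm_S$.

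A *resonance* is a pair $(U,U')$ of primes with
$$
U\supset U',\qquad \theta^+(U)<\theta^-(U').
$$
For an invariant $V\supset V_c$, define
$$
\sigma(V)=\min\ \prod_{j=1}^m\frac{\theta^+(U_j)}{\theta^-(U_j')}.\tag{3.1}
$$
The minimum runs over all $m\ge0$ and all resonances $(U_j,U'_j)$ with
$$
U_1\supset U_1'\supset U_2\supset\dots\supset U_m'\supset V .
$$
The empty product is $1$. A resonance with $U=U'$ has ratio $0$, so only chains with $m\le n$ give nonzero products. Hence $\sigma$ takes finitely many values, all in $[0,1]$. Finally, set
$$
V(y)=\bigcap\{V\supset V_c\text{ invariant}:\ \sigma(V)>y\},\qquad 0<y<1 .
$$
This subspace increases with $y$ and can change only at values of $\sigma$.

**Theorem 3.2.** *Let (A1) and (A2) hold, let $\Psi>0$, and let $P^L$ be the solution of (2.1). Suppose that $y\in(0,1)$ is not a value of $\sigma$. Then the algebraic Riccati equation*
$$
\mathcal G(X,X)=0\tag{3.2}
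$$
*has exactly one solution $\Sigma_y\in\mathbf S^n_+$ with range $V(y)$, and*
$$
P^L(x_L)\to\Sigma_y\qquad\text{whenever } L\to\infty\text{ and }x_L/L\to y .
$$

In the original time variable, this says that $\Sigma(T-y(T-s))\to\Sigma_y$ as $T-s\to\infty$. The limit is the same for all positive definite histories, however small.

**Corollary 3.1.** *Under the same assumptions, the solution of the equation without delay, $X'=\mathcal G(X,X)$ with $X(0)=0$, converges to a matrix $\Sigma_c$. The limit in Theorem 3.2 equals $\Sigma_c$ for all admissible $y$ if and only if there is no resonance. There is none if the system is controllable, or if $\delta(2|A|+|B|^2+e|D|^2)\le1$. A resonance persists when $\delta$ increases.*

**Example 3.1.** Prescribe $0<y_1<\dots<y_{n-1}<1$. Take $\delta=1$, $B=H=M=0$, $Q=\Psi=I$, any $R\ge0$, and
$$
Ae_k=\frac{\ln2}{y_k}\,e_k\quad(k<n),\qquad Ae_n=e_1+\dots+e_{n-1},\qquad D=\sqrt{\tfrac12\ln 2}\;e_ne_n^\top .
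$$
The invariant subspaces are $\mathbf R^n$ and the spans of subsets of $\{e_1,\dots,e_{n-1}\}$. The primes are $U_0=e_n^\perp$ and $U_k=\{e_k,e_n\}^\perp$ for $1\le k<n$.

For $U_0$ we have $\kappa(\theta)=\frac12e^\theta\ln2$, which gives the interval $[\ln2,\ln4]$. For $U_k$ the interval is $[y_k^{-1}\ln4,\infty)$. So the resonances are the pairs $(U_0,U_k)$, with ratios $y_k$, and
$$
\Sigma_y=\sum_{k:\,y_k<y}\frac{\ln4}{y_k}\,e_ke_k^\top .
$$
The solution thus spends a positive fraction of the horizon near each of $n$ different solutions of (3.2). Without delay it vanishes identically.

**Remark 3.1.** Formula (3.1) can be read as follows. Through the factor of $U$, the history sends a signal of size about $e^{-\theta^+(U)L}$ across the whole horizon, to $x$ near $0$. The factor of $U'$ amplifies it at rate $\theta^-(U')$ on the way back, so that it reaches order one at $x=L\theta^+(U)/\theta^-(U')$. This point then acts as a new history for the next pair. Section 5 proves that this happens and that nothing else contributes.

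**Theorem 3.3.** *Let (A1) and (A2) hold, and let $\Psi=0$. If for every factor $S$ above $V_c$ there is a real $\theta$ with $\kappa_S(\theta)\le\theta$, then (2.1) has exactly one solution for every $L\ge n\delta$. Otherwise it has at least two solutions for every sufficiently large $L$.*

**Remark 3.2.** The verification theorems of [10] assume that $\bar B$ vanishes on $[s,s+\delta]$. In the Riccati equation this has the same effect as taking $\Psi=0$. For $n=1$, $H=0$ and $D\neq0$, the second case of Theorem 3.3 occurs exactly when $D^2\delta e^{\alpha\delta}>1/e$. So the hypothesis $\Psi>0$ cannot be dropped from Theorem 3.1(i).

Theorem 3.1 is proved in Section 4, and the other results in Section 5.

## 4 Comparison and Unique Solvability of the Riccati Equation

A *subsolution on* $[a,b]$ is a left-continuous, piecewise $C^1$ function $W:[a,b+\delta]\to\mathbf S^n_+$ such that $W'\le\mathcal G(W,W^\delta)$ a.e. on $[a,b]$ and $W(x+)\le W(x)$ on $[a,b)$.

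A solution $P$ of (2.1) has the *comparison property* if, for every subsolution $W$ on any $[a,b]\subset[0,L]$,
$$
W\le P\text{ on }\{a\}\cup(b,b+\delta]\quad\Longrightarrow\quad W\le P\text{ on }[a,b].
$$

**Lemma 4.1.** *Suppose that a solution $P$ lacks the comparison property. Then $L>\delta$, and there are $r\ge1$ and a nonzero Lipschitz function $Z:[0,L]\to\mathbf S^n_+$, extended by zero to $x<0$, such that*
$$
-Z'(x)=A^\top Z+ZA+B^\top ZB+r^{-1}D^\top Z(x-\delta)D,\qquad Z(L)=0,\tag{4.1}
$$
$$
ZH=0\ \text{ on }[0,L],\qquad ZD\Psi=0\ \text{ on }[L-\delta,L].\tag{4.2}
$$

*Proof.* Linearize at $(P(x),P^\delta(x))$, and let $\mathcal U(x,u)$ be the evolution operator of $X'=\hat AX+X\hat A^\top+\hat BX\hat B^\top$. On $C([0,L];\mathbf S^n)$ consider the compact positive operator
$$
(\mathcal KX)(x)=\int_0^x\mathbf 1_{\{u\le L-\delta\}}\,\mathcal U(x,u)\big[\hat DX^\delta\hat D^\top\big](u)\,du,
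$$
and let $r$ be its spectral radius.

Let $W$ be a subsolution on $[a,b]$ with $W\le P$ on $\{a\}\cup(b,b+\delta]$. If $X\ge0$ and $W-P\le X$ on $[a,b]$, then (2.2) gives $W-P\le\mathcal KX$ on $[a,b]$. Hence $W-P\le C\mathcal K^kI$ for all $k$. If $r<1$, this proves the comparison property. So $r\ge1$, and in particular $L>\delta$.

We use the Krein–Rutman theorem [8]: if a compact operator preserves a closed pointed convex cone with nonempty interior and has spectral radius $r>0$, then its adjoint has a nonzero positive eigenfunctional for $r$. Here this functional is an $\mathbf S^n_+$-valued measure $\mu$. Put
$$
Z(u)=\int_{[u,L]}\mathcal U(x,u)^*\mu(dx)\ge0 .
$$
By Fubini's theorem, $\mathcal K^*\mu=r\mu$ means that
$$
r\,\mu(dx)=\mathbf 1_{\{x\ge\delta\}}(\hat D^\top Z\hat D)(x-\delta)\,dx .
$$
Thus $Z$ is nonzero and Lipschitz, $Z(L)=0$, and
$$
-Z'=\hat A^\top Z+Z\hat A+\hat B^\top Z\hat B+r^{-1}\mathbf 1_{\{x\ge\delta\}}(\hat D^\top Z\hat D)(x-\delta).\tag{4.3}
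$$

The equality case of (2.2) gives
$$
P(x)=(\mathcal KP)(x)+\mathcal U(x,0)M+\int_0^x\mathcal U(x,u)\big[\hat H+\mathbf 1_{\{u>L-\delta\}}\hat D\Psi\hat D^\top\big]du .
$$
Pairing with $\mu$, we obtain
$$
0\ge(1-r)\langle\mu,P\rangle\ge\int_0^L\langle Z,\hat H\rangle\,du+\int_{L-\delta}^L\langle Z,\hat D\Psi\hat D^\top\rangle\,du .
$$
Both integrands are nonnegative, so they vanish a.e. The definition of $\hat H$ then shows that
$$
ZH=ZPQ=ZBF(P)R=ZDF(P^\delta)R=0\qquad\text{a.e.}
$$
Consequently $Z\hat A=ZA$, $Z\hat B=ZB$ and $Z\hat D=ZD$ a.e. This turns (4.3) into (4.1). It also gives (4.2), by continuity. ∎

The unknown solution $P$ no longer appears in (4.1)–(4.2). The kernel of $Z$ propagates as follows. If $J\subset(0,L)$ is an open interval and $N$ is a subspace, then
$$
ZN=0\text{ on }J\quad\Longrightarrow\quad Z[N]=0\text{ on }J,\quad ZDN=0\text{ on }(J-\delta)\cap(0,L).\tag{4.4}
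$$
Indeed, testing (4.1) on both sides with $w\in N$ gives $ZBw=0$ and $Z(x-\delta)Dw=0$. Applying (4.1) to $w$ then gives $ZAw=0$, and we iterate.

**Proposition 4.1.** *If $\Psi>0$, every solution of (2.1) has the comparison property.*

*Proof.* Otherwise take $Z$ from Lemma 4.1. Then $ZD=0$ on $[L-\delta,L]$. Put $N_0=\mathbf R^n$ and $N_{k+1}=[DN_k]$. We claim that
$$
ZN_k=0\quad\text{on }J_k=(L-k\delta,L)\cap(0,L),\qquad k\ge1 .
$$
For $k=1$ this is (4.4). If it holds for $k$, then $ZDN_k=0$ on $(J_k-\delta)\cap(0,L)$ by (4.4), and also on $[L-\delta,L]$. These sets cover $J_{k+1}$, so (4.4) gives the claim for $k+1$. Hence $ZN_k\equiv0$ for large $k$.

Now suppose that $ZN_{k+1}\equiv0$, and let $N=N_k$. Since $AN\subset N$, $BN\subset N$ and $DN\subset N_{k+1}$, the compression $z=Z_N$ satisfies
$$
-z'=A_N^\top z+zA_N+B_N^\top zB_N,\qquad z(L)=0 .
$$
So $z\equiv0$, and $ZN_k\equiv0$ because $Z\ge0$. Descending to $k=0$ gives $Z\equiv0$, a contradiction. ∎

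*Proof of Theorem 3.1.* (i) By Proposition 4.1, each of two solutions lies below the other.

(ii) Suppose first that $\bar P\ge0$ satisfies
$$
\bar P'\ge\mathcal G(\bar P,\bar P^\delta),\qquad \bar P(0)\ge M,\qquad \bar P\ge\Psi\ \text{ on }(L,L+\delta].\tag{4.5}
$$
Let $P_0=0$ on $[0,L]$, let every $P_k$ equal $\Psi$ on $(L,L+\delta]$, and solve
$$
P_{k+1}'=\mathcal G(P_{k+1},P_k^\delta),\qquad P_{k+1}(0)=M .\tag{4.6}
$$
By Lemma 2.2, $P_k\le P_{k+1}\le\bar P$. The $P_k$ are therefore equi-Lipschitz on $[0,L]$, and they converge uniformly to a solution.

To construct $\bar P$, put $\gamma=\alpha+1/\delta$. The hypothesis says that $\gamma-\alpha-\beta e^{\gamma\delta}>0$. For $k>0$ let $\Gamma=I+kQ$ and
$$
\Lambda=\gamma\Gamma-\Gamma A-A^\top\Gamma-\Gamma BB^\top\Gamma-e^{\gamma\delta}\,\Gamma D(I+kQ+kR)^{-1}D^\top\Gamma .
$$
We have $\Gamma v=v$ for $v\in\ker Q$, and $(I+kQ+kR)^{-1}\to\Pi_{\ker Q\cap\ker R}$ as $k\to\infty$. So we can fix $k$ for which $\Lambda$ is positive definite on $\ker Q$.

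Take $\bar P=\lambda\Gamma^{-1}$ with $\lambda(x)=ce^{\gamma x}$, where $c$ is so large that $\lambda\ge k$ on $[0,L+\delta]$. Then $F(\bar P)=\lambda(\Gamma+\lambda R)^{-1}\le\lambda(I+kQ+kR)^{-1}\le\lambda I$. Hence
$$
\lambda^{-1}\Gamma\big(\bar P'-\mathcal G(\bar P,\bar P^\delta)\big)\Gamma\ge\Lambda+\lambda Q-\lambda^{-1}\Gamma H\Gamma .
$$
The right side is positive definite for large $\lambda$. So (4.5) holds for large $c$.

(iii) This is a classical oscillation argument [6]. Let $b=\beta e^{\alpha\delta}$ and $g=e^{-\alpha x}P$, so that $g'\ge bg^\delta$. Then $g$ is nondecreasing on $[0,L]$. Stepping back from the history by $\delta$ at a time shows that $g>0$ on $(0,L]$.

If $g^\delta\ge\rho g$ on $(0,a]$, where $a\le L-\delta$, then $g'\ge b\rho g$ there. Hence $g^\delta\ge e^{b\delta\rho}g\ge eb\delta\rho\,g$ on $(0,a-\delta]$. Starting from $\rho=1$, we get $g(2\delta)\ge(eb\delta)^kg(\delta)$ whenever $L\ge(k+2)\delta$.

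On the other hand, integration over $[x-\delta/2,x]$ gives $g(x)\ge\frac12b\delta\,g(x+\delta/2)$ for $\delta/2\le x\le L-\delta$. So $g(2\delta)\le4(b\delta)^{-2}g(\delta)$. Since $eb\delta>1$, the two bounds are incompatible for large $L$. ∎

**Remark 4.1.** Under (A2), $\bar P=KI$ satisfies (4.5) for large $K$. Hence for $\Psi>0$ the solution satisfies $P\le KI$. Here $K$ is independent of $L$ and depends on $\Psi$ only through an upper bound for $|\Psi|$.

## 5 Proofs of Theorem 3.2 and Theorem 3.3

In this section (A2) holds and $\tau=\delta/2$. Until the proof of Theorem 3.3, $P=P^L$ is the solution with a history $\Psi>0$. The positive constants $c,C$ do not depend on $L$. We first bound $P$ from below, then from above, and finally identify the limit.

An invariant subspace $N\ne\{0\}$ is called *local* if it has a largest proper invariant subspace $N^-$. The factor $N\ominus N^-$ is its *top*.

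**Lemma 5.1.** *Let $U$ and $N'$ be invariant, with $N'\not\subset U$. Then $N'$ contains a local subspace $N\not\subset U$ whose top is isomorphic to $(N+U)/U$. If $U$ is prime, then $N+U=\tilde U$.*

*Proof.* Take an invariant $N\subset N'$ of least dimension with $N\not\subset U$. Every proper invariant subspace of $N$ lies in $N\cap U$. So $N$ is local, with top $N/(N\cap U)\cong(N+U)/U$. In particular, no invariant subspace lies strictly between $U$ and $N+U$. This gives the last assertion. ∎

Our subsolutions are slowly modulated exponentials, a familiar device in front propagation.

**Lemma 5.2.** *Let $N$ be local with top $S$, and let $\kappa_S(\theta)>\theta$ on a compact interval $J$. There is a smooth family $X_\theta\in\mathbf S(N)$, $\theta\in J$, such that*
$$
X_\theta>0\quad\text{and}\quad\mathcal L^N_\theta X_\theta>\theta X_\theta\qquad\text{on }N.\tag{5.1}
$$
*Its values at the endpoints of $J$ may be prescribed, subject to (5.1). For each such family there is $\varepsilon\in(0,1)$ with the following property. If $\phi\in C^2[a,b+\delta]$ satisfies $\phi'\in J$, $|\phi''|\le\varepsilon$ and $e^\phi\le\varepsilon$, then $W=e^\phi X_{\phi'}$ is a subsolution on $[a,b]$.*

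*Proof.* Suppose that (5.1) has no solution for some $\theta\in J$. Separating convex cones gives a nonzero $Z\ge0$ in $\mathbf S(N)$ with $(\mathcal L^N_\theta)^*Z\le\theta Z$. By Lemma 2.1, applied to the transposed matrices, $N\ominus\operatorname{Im}Z$ is a proper invariant subspace of $N$. Hence $\operatorname{Im}Z\supset S$.

The subspace $S$ is mapped into itself by $A_N^\top,B_N^\top,D_N^\top$. So the adjoint eigenvector $Z_1$ of Lemma 2.3 satisfies $(\mathcal L^N_\theta)^*Z_1=\kappa_S(\theta)Z_1$, and $Z_1\le CZ$. Applying the positive semigroup gives $e^{u\kappa_S(\theta)}Z_1\le Ce^{u\theta}Z$ for all $u\ge0$. This contradicts $\kappa_S(\theta)>\theta$.

Condition (5.1) is convex in the matrix and open in $\theta$. A partition of unity therefore gives the smooth family, with the prescribed endpoint values.

For the last assertion, note that
$$
W'=e^\phi\big(\phi'X_{\phi'}+O(\varepsilon)\big),\qquad W^\delta=e^\phi\big(e^{\phi'\delta}X_{\phi'}+O(\varepsilon)\big).
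$$
The matrices $WQW$, $W-F(W)$ and $W^\delta-F(W^\delta)$ are $O(\varepsilon e^\phi)$. All these errors lie in $\mathbf S(N)$. Since $N$ is invariant and $H\ge0$, we get
$$
\mathcal G(W,W^\delta)-W'\ge e^\phi(c-C\varepsilon)\Pi_N\ge0
$$
for small $\varepsilon$. ∎

**Lemma 5.3.** *Let $N$ be local with top $S$, and let $L\ge\tau$ and $0<m\le1$. The following hold with constants $c>0$ that do not depend on $m$, $b$ or $L$.*

(a) *Let $0<\theta<\theta_S^-$. If $P(\tau)\ge m\Pi_N$, then $P(x)\ge c\min\{me^{\theta x},1\}\Pi_N$ on $[\tau,L+\delta]$.*

(b) *Let $\theta>\theta_S^+$ and $\tau\le b\le L$. If $P\ge m\Pi_N$ on $(b,b+\delta]$, then $P(\tau)\ge cme^{-\theta b}\Pi_N$.*

(c) *If $\kappa_S(\theta)>\theta$ for all real $\theta$, then $P(\tau)\ge c\Pi_N$ for $L\ge L_0$, where $c$ and $L_0$ do not depend on $\Psi$.*

*Proof.* (a) Apply Lemma 5.2 with $J=[0,\theta]$. Fix $\psi\in C^2(\mathbf R)$ with $\psi'\in J$ and $|\psi''|\le\varepsilon$, such that $\psi=0$ on $[0,\infty)$ and $\psi'=\theta$ near $-\infty$. Put
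$$
\phi(x)=\ln\varepsilon_1+\psi(x+\theta^{-1}\ln m).
$$
Then $e^{\phi(x)}$ is comparable to $\varepsilon_1\min\{me^{\theta x},1\}$, uniformly in $m$. For small $\varepsilon_1$, the function $W=e^\phi X_{\phi'}$ is a subsolution on $[\tau,L]$, with $W(\tau)\le m\Pi_N$ and $W\le\Psi$. Proposition 4.1 gives (a).

For (b) and (c) we need a subsolution that vanishes at $0$. In both cases $\kappa_S$ is unbounded, so $D_S\ne0$. The invariant subspace $[DN]\subset N$ is then not contained in $N^-$, and so $[DN]=N$. Let
$$
Y'=\mathcal G_0(Y)+DF(\Pi_N)D^\top,\qquad Y(0)=0 .
$$
By Lemma 2.2, $Y(\tau)\ge c_0\Pi_N$ for some $c_0\in(0,1]$.

For large $\Theta$, define $X_\Theta\in\mathbf S(N)$ by
$$
(\Theta+1)X_\Theta=AX_\Theta+X_\Theta A^\top+BX_\Theta B^\top+D\Pi_ND^\top .
$$
It is nonnegative, because the resolvent of a positive semigroup is positive. By Lemma 2.1 its range is $[DN]=N$. It is a rational function of $\Theta$ and tends to zero. Considering its determinant on $N$, we find $k$ such that
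$$
\Theta^{-k}\Pi_N\le X_\Theta\le\Pi_N\qquad\text{for all large }\Theta .
$$
Fix such a $\Theta>2|A|+1$ with $c_0e^{\Theta\tau}\ge\Theta^k$, and with $\Theta>\theta$ in case (b). Then
$$
\mathcal L^N_\Theta X_\Theta-\Theta X_\Theta=X_\Theta+D(e^{\Theta\delta}X_\Theta-\Pi_N)D^\top\ge X_\Theta .
$$
So $X_\Theta$ may be prescribed as an endpoint value in Lemma 5.2.

Suppose that $\phi$ satisfies the conditions of that lemma on $[\tau,b+\delta]$, and that $\phi'=\Theta$ on $[\tau,3\tau]$. Put $\eta=\Theta^{-k}e^{\phi(\delta)}\le1$ and
$$
W=\eta Y\ \text{ on }[0,\tau],\qquad W=e^\phi X_{\phi'}\ \text{ on }(\tau,b+\delta].\tag{5.2}
$$
On $[0,\tau]$ we have $W^\delta\ge\eta\Pi_N$. By concavity,
$$
W'\le\mathcal G_0(\eta Y)+DF(\eta\Pi_N)D^\top\le\mathcal G(W,W^\delta)
$$
there. At $\tau$ we have $W(\tau)\ge c_0\eta\Pi_N\ge e^{\phi(\tau)}\Pi_N\ge W(\tau+)$. Thus $W$ is a subsolution on $[0,b]$, with $W(0)=0$ and $W(\tau)\ge e^{\phi(\tau)}\Pi_N$.

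(b) Take $J=[\theta,\Theta]$. Fix $\psi\in C^2[\tau,\infty)$ with $\psi'\in J$ and $|\psi''|\le\varepsilon$, such that $\psi'=\Theta$ on $[\tau,3\tau]$ and $\psi'=\theta$ near $\infty$. Let $\phi=\psi-\theta b+\ln(\varepsilon_1m)$. Since $\psi(x)-\theta x$ is bounded, we have $e^\phi\le C\varepsilon_1m$ on $[\tau,b+\delta]$. For small $\varepsilon_1$, (5.2) is therefore a subsolution with $W\le m\Pi_N$ on $(b,b+\delta]$. Proposition 4.1 gives $P(\tau)\ge e^{\phi(\tau)}\Pi_N$, which is (b).

(c) Take $J=[-\Theta,\Theta]$ and prescribe $X_{-\Theta}=\Pi_N$, which satisfies (5.1). Choose $\psi$ as in (b), but now with $\psi'=-\Theta$ on $[b-\delta,\infty)$ for some fixed $b$. Let $\phi=\psi+\ln\varepsilon_1$, and replace $W$ in (5.2) by $0$ on $(b,b+\delta]$. This affects the differential inequality only on $(b-\delta,b]$. There $W=e^\phi\Pi_N$, and
$$
W'=-\Theta W\le AW+WA^\top-WQW
$$
for small $\varepsilon_1$. So $W$ is still a subsolution. It does not depend on $\Psi$, and Proposition 4.1 applies for every $L\ge b$. ∎

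We say that an invariant subspace $N$ is *active from* $y\in(0,1]$ if, for some $c>0$, we have $P\ge c\Pi_N$ on $(yL,L+\delta]$ for all large $L$.

**Proposition 5.1.** *The subspace $V_c$ is active from every $y\in(0,1]$. If $V\supset V_c$ is invariant and $\sigma(V)<y<1$, then some invariant $N\not\subset V$ is active from $y$.*

*Proof.* With $V_k$ as in (2.3), suppose that $P\ge c\Pi_{V_k}$ on $[\tau,L+\delta]$. This is trivial for $k=0$. Let $Y'=\mathcal G(Y,c\Pi_{V_k})$ with $Y(0)=0$. Lemma 2.2(i), applied on $[x-\tau,x]$, gives $P(x)\ge Y(\tau)$ for $\tau\le x\le L$. By Lemma 2.2(iii), $Y(\tau)$ has range $V_{k+1}$. Since $\Psi>0$, induction proves the first assertion.

For the second, suppose that $N$ is active from $y_0$, that $(U,U')$ is a resonance, and that $N\not\subset U$. Let $y_0\theta^+(U)/\theta^-(U')<y_1\le1$. Choose $\theta>\theta^+(U)$ and $0<\theta'<\theta^-(U')$ with $\theta y_0<\theta'y_1$.

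Two applications of Lemma 5.1 give local subspaces $N_2\subset N_1\subset N$ with $N_1\not\subset U$ and $N_2\not\subset U'$. Their tops are isomorphic to the factors of $U$ and $U'$, respectively. By Lemma 5.3(b) with $b=y_0L$,
$$
P(\tau)\ge ce^{-\theta y_0L}\Pi_{N_1}\ge ce^{-\theta y_0L}\Pi_{N_2}.
$$
By Lemma 5.3(a) with $\theta'$, the subspace $N_2$ is active from $y_1$.

Since $\Psi>0$, the space $\mathbf R^n$ is active from $1$. Starting there, we repeat this step along a minimizing chain in (3.1), each time with $y_1$ sufficiently close to its lower bound. The subspace produced by the $j$th step is not contained in $U_j'$. Hence it is contained neither in $U_{j+1}$ nor in $V$. ∎

We turn to the matching upper bound. Write $f_V(x)=|P(x)_{V^\perp}|$.

**Proposition 5.2.** *If $V\supset V_c$ is invariant and $0<y<\sigma(V)$, then $\sup_{[0,yL]}f_V\to0$ as $L\to\infty$.*

*Proof.* Fix $\Theta>0$ larger than every finite $\theta^-(U)$. For $\sigma(V)>0$, put
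$$
\rho(V)=\min\big(\{\Theta\}\cup\{\theta^+(U)\sigma(U):U\supset V\text{ prime}\}\big),\qquad e_V(x)=\exp\Big[-\rho(V)\Big(L-\frac{x}{\sigma(V)}\Big)\Big].
$$
By induction on the codimension of $V$, we prove the proposition together with the estimate
$$
f_V\le e^{hL}e_V\ \text{ on }[0,L+\delta],\qquad\text{for every }h>0\text{ and all large }L.\tag{5.3}
$$
Both are trivial for $V=\mathbf R^n$.

The functions $\sigma$ and $\rho$ are nondecreasing under inclusion. So $V'\supset V$ implies $\min\{e_{V'},1\}\le e_V$. Since $P\le KI$, the induction hypothesis gives
$$
f_{V'}\le e^{hL}e_V\qquad\text{for each invariant }V'\supsetneq V,\ h>0\text{ and all large }L.\tag{5.4}
$$

If $V$ is not prime, it is a finite intersection of strictly larger invariant subspaces $V'_i$. Then $V^\perp=\sum_i(V_i')^\perp$. As $P\ge0$, this gives $f_V\le C\sum_if_{V_i'}$, and both assertions follow.

Now let $V$ be prime. Put $S=\tilde V\ominus V$, $p=P_S$, $f=f_{\tilde V}$ and $\theta=\rho(V)/\sigma(V)$. Since $f_V\le2(|p|+f)$, it remains to estimate $p$.

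*Step 1: $\theta\in\mathcal I_S$.* The interval is nonempty, for otherwise $(V,V)$ would be a resonance and $\sigma(V)=0$. The definition of $\rho$ gives $\theta\le\theta^+(V)$. For every prime $U\supset V$ we have
$$
\theta^+(U)\sigma(U)\ge\theta^-(V)\sigma(V).
$$
This is clear if $\theta^+(U)\ge\theta^-(V)$. Otherwise $(U,V)$ is a resonance, and we append it to a minimizing chain for $U$. Since also $\Theta\ge\theta^-(V)\sigma(V)$, we get $\theta\ge\theta^-(V)$.

*Step 2: an inequality at contact points.* For $W$ with values in $\mathbf S(S)$, write
$$
\mathcal DW=W'-A_SW-WA_S^\top-B_SWB_S^\top-D_SW^\delta D_S^\top,
$$
using left derivatives. Let $v\in S$. Then $Hv=0$ and $\langle PQPv,v\rangle\ge q|pv|^2$. The space $V^\perp=S\oplus\tilde V^\perp$ is mapped into itself by $A^\top$, so $A^\top v-A_S^\top v\in\tilde V^\perp$. The same holds for $B$ and $D$. For $w\in\tilde V^\perp$ we have $|\langle Pv,w\rangle|\le\sqrt{|p|f}\,|v||w|$. Using $F(P)\le P$ and Young's inequality in (2.1), we obtain
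$$
\mathcal Dp+qp^2\le\big[\eta(|p|+|p^\delta|)+C\eta^{-1}(f+f^\delta)\big]\Pi_S,\qquad0<\eta\le1 .
$$

Suppose that $W$ is continuous and piecewise $C^1$, that $W\ge p$ on $[0,L+\delta]$, and that $W(x_0)v=p(x_0)v$ for some $x_0\in(0,L]$ and some unit vector $v\in S$. Then $\langle\mathcal D(W-p)(x_0)v,v\rangle\le0$. Hence at $x_0$,
$$
\langle(\mathcal DW)v,v\rangle+q|Wv|^2\le\eta(|W|+|W^\delta|)+C\eta^{-1}(f+f^\delta).\tag{5.5}
$$

*Step 3: proof of (5.3).* By Lemma 2.3, $\gamma=\theta+h-\kappa_S(\theta+h)$ is nonzero for all small $h>0$. Scale the eigenvectors so that $|\gamma|\Xi_{\theta+h}\le\frac12\Xi_\theta$, and set
$$
W_0(x)=e_V(x)\big[\Xi_\theta+\gamma e^{h(x-L-\delta)}\Xi_{\theta+h}\big].
$$
Then $ce_V\Pi_S\le W_0\le Ce_V\Pi_S$ on $[0,L+\delta]$. By Step 1,
$$
\mathcal DW_0=e_V\big[(\theta-\kappa_S(\theta))\Xi_\theta+\gamma^2e^{h(x-L-\delta)}\Xi_{\theta+h}\big]\ge ce^{-hL}e_V\Pi_S .
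$$
Here the constants may depend on $h$.

Let $\lambda$ be the least number with $p\le\lambda W_0$ on $[0,L+\delta]$. On $[L,L+\delta]$ we have $e_V\ge1$, so $p\le C_0W_0$ there, with $C_0$ independent of $L$. If $\lambda>C_0$, there is a contact point in $(0,L)$, because $p(0)=0$. At that point (5.4) and (5.5) give
$$
c\lambda e^{-hL}\le C\eta\lambda+C\eta^{-1}e^{hL}.
$$
Taking $\eta$ to be a small multiple of $e^{-hL}$ yields $\lambda\le Ce^{3hL}$. Since $h$ can be arbitrarily small, (5.3) follows.

*Step 4: conclusion.* If $\theta>0$, then (5.3) implies the proposition. Suppose that $\theta=0$, so that $\kappa_S(0)\le0$. Scale $\Xi_0$ so that $\Xi_0\ge K\Pi_S$. Choose $y<y'<\sigma(V)$, and put
$$
g(x)=\frac{(x-yL)^+}{(y'-y)L}.
$$
Let $\mu\in[0,1]$ be the least nonnegative number with $p\le W:=(\mu+g)\Xi_0$ on $[0,L+\delta]$.

If $\mu>0$, there is a contact point in $(0,y'L)$. At that point $|W|+|W^\delta|\le C$ and $\mathcal DW\ge-CL^{-1}\Pi_S$. Moreover $f+f^\delta\to0$ uniformly on $[0,y'L]$, by the induction hypothesis. Thus (5.5) gives $\limsup_{L\to\infty}qK^2\mu^2\le C\eta$ for every $\eta\in(0,1]$. So $\mu\to0$. Since $p\le\mu\Xi_0$ on $[0,yL]$, the proposition follows. ∎

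**Lemma 5.4.** *Let $V$ be a subspace. There is at most one $C^1$ function $X:\mathbf R\to\mathbf S^n_+$ that satisfies $X'=\mathcal G(X,X^\delta)$ and $c\Pi_V\le X\le C\Pi_V$ for some $c,C>0$. If it exists, it is constant.*

*Proof.* Let $X_1,X_2$ be two such functions, and let $\lambda\ge1$ be least with $X_2\le\lambda X_1$ on $\mathbf R$. Suppose that $\lambda>1$. After translating both functions and passing to a locally uniform limit, we may assume that $\lambda X_1(0)v=X_2(0)v$ for some unit vector $v\in V$.

By concavity of $F$,
$$
\lambda\mathcal G(X_1,X_1^\delta)\ge\mathcal G(\lambda X_1,\lambda X_1^\delta)+\lambda(\lambda-1)X_1QX_1 .
$$
By the contact condition and the monotonicity of $F$, at $0$ we have $\langle\mathcal G(\lambda X_1,\lambda X_1^\delta)v,v\rangle\ge\langle\mathcal G(X_2,X_2^\delta)v,v\rangle$. Therefore
$$
\langle(\lambda X_1-X_2)'(0)v,v\rangle\ge\lambda(\lambda-1)q|X_1(0)v|^2>0 .
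$$
This is impossible at a minimum. So $\lambda=1$, and $X_1=X_2$ by symmetry. Translation invariance then shows that the function is constant. ∎

*Proof of Theorem 3.2.* Let $V$ be the sum of all invariant subspaces that are active from some $y'<y$. Finitely many of them suffice. Averaging their inequalities shows that $V$ itself is active from some $y'<y$. By Proposition 5.1, $V\supset V_c$, and $\sigma(V)<y$ is impossible. Since $y$ is not a value of $\sigma$, we get $\sigma(V)>y$.

If $V'\supset V_c$ is invariant and $\sigma(V')>y$, then $f_{V'}(yL)\to0$ by Proposition 5.2. Since $P(yL)\ge c\Pi_V$, this forces $V\subset V'$. Hence $V=V(y)$.

Let $x_L/L\to y$. On each compact interval, the functions $P^L(x_L+\cdot)$ are bounded and equi-Lipschitz for large $L$. Every locally uniform limit $X$ solves $X'=\mathcal G(X,X^\delta)$ on $\mathbf R$. It satisfies $X\ge c\Pi_V$ because $V$ is active from some $y'<y$. It satisfies $X\le K\Pi_V$ by Remark 4.1 and Proposition 5.2. By Lemma 5.4, $X$ is constant and is the only positive semidefinite solution of (3.2) with range $V$. So the whole family converges to it. ∎

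*Proof of Corollary 3.1.* The proof of Lemma 2.2 applies equally with the additional term $DF(X)D^\top$. It shows that the solution without delay is nondecreasing, has range $V_c$ for $x>0$, and is bounded by $KI$. Its limit $\Sigma_c$ solves (3.2) and has range $V_c$.

If there is no resonance, then $\sigma\equiv1$, so $V(y)=V_c$ and $\Sigma_y=\Sigma_c$. If there is one, then $\sigma(V_c)<1$. For admissible $y>\sigma(V_c)$ we have shown that $\sigma(V(y))>y$. Hence $V(y)\ne V_c$ and $\Sigma_y\ne\Sigma_c$.

A controllable system has no primes. The bound $\kappa_S(\theta)\le2|A|+|B|^2+e^{\theta\delta}|D|^2$ shows that, under the stated smallness condition, $1/\delta$ belongs to every $\mathcal I_S$. In both cases there is no resonance. Finally, $\kappa_S(\theta)$ is a nondecreasing function of $\theta\delta$. So each $\mathcal I_S$ shrinks as $\delta$ increases, and resonances persist. ∎

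*Proof of Theorem 3.3.* Now $\Psi=0$. By Lemma 2.2(ii), the iteration (4.6) produces a solution with values in $\mathbf S(V_c)$.

Suppose that some factor $S=V'\ominus V$ above $V_c$ has $\kappa_S(\theta)>\theta$ for all real $\theta$. Lemma 5.1 gives a local $N\subset V'$ with $N\not\subset V$ and top isomorphic to $S$. Fix $L\ge L_0$ as in Lemma 5.3(c). The solutions with histories $\epsilon I$, $0<\epsilon\le1$, are bounded and equi-Lipschitz on $[0,L]$, and all satisfy $P(\tau)\ge c\Pi_N$. A subsequential limit as $\epsilon\to0$ is a solution with zero history that satisfies the same inequality. Since $N\not\subset V_c$, it is a second solution.

Suppose instead that there is no such factor, and let $L\ge n\delta$. It suffices to show that every solution has the comparison property. If one does not, take $Z$ from Lemma 4.1. By (4.2), (4.4) and induction, $ZV_k=0$ on $(0,L-(k-1)\delta)$ for $1\le k\le n$. In particular $Z(0)V_c=0$.

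For any invariant $V$, the identity $Z(0)V=0$ implies $ZV\equiv0$. Indeed, (4.1) shows that $e^{xA^\top}Z(x)e^{xA}$ is nonincreasing, and $e^{xA}V=V$. Thus $ZV_c\equiv0$.

Assume that $ZV\equiv0$, and let $S=V'\ominus V$ be a factor above $V_c$. Then $z=Z_S$ solves (4.1) with $A_S,B_S,D_S$ in place of $A,B,D$. Choose a real $\theta$ with $\kappa_S(\theta)\le\theta$, and let $W=e^{\theta x}\Xi_\theta$. Integrating the derivative of $\langle z,W\rangle$ gives
$$
-\langle z(0),\Xi_\theta\rangle\ge\int_0^L\langle z,D_SW^\delta D_S^\top\rangle\,dx-\frac1r\int_0^{L-\delta}\langle z,D_SW^\delta D_S^\top\rangle\,dx\ge0 .
$$
Hence $z(0)=0$. So $Z(0)V'=0$, and $ZV'\equiv0$. Climbing a maximal chain of invariant subspaces from $V_c$ to $\mathbf R^n$ gives $Z\equiv0$, a contradiction. ∎

## 6 Concluding Remarks

For constant coefficients, the history in the delayed Riccati equation has two effects. Its positive definiteness makes the solution unique without any smallness assumption. Under (A2), it can also excite uncontrollable directions over a positive fraction of the horizon, and (3.1) gives these fractions exactly.

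Our results concern the Riccati equation itself. Its use in the control problem of [10] requires further structural and solvability hypotheses, which we have not examined. We have also left open time-dependent coefficients, the long-horizon limit for singular $Q$, and the shape of the transition layers at the values of $\sigma$.
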